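# On recovery of block-sparse signals via mixed $l_2/l_q$ minimization with small $q$ under a lower bound anchored at the signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Xu proved that mixed $l_2/l_q$ minimization with small $q$ recovers block $k$-sparse signals stably and robustly when the block restricted isometry constant satisfies $\delta_{2k}<1/2$. No guarantee for all such signals can go beyond $\delta_{2k}<1$. In this article, we obtain error bounds of the same form without the restricted isometry property. Let $u$ be the best block $k$-sparse approximation of the signal. We assume only that $\|\Phi(v-u)\|_2\ge\alpha\|v-u\|_2$ for some $\alpha>0$ and all block $k$-sparse $v$. If $\beta$ is the largest norm of a column block of $\Phi$ and $\rho=\alpha/\beta$, the bounds hold for global minimizers whenever $q\le\rho^3/8$, in all dimensions. We also determine the best dimension-free range of $q$ as $\rho\to0$. Its endpoint is $(3\sqrt3+o(1))\rho^3$ for blocks of size at least two, and is of order $\rho^{7/3}$ for blocks of size one. For a fixed signal with long blocks, Gaussian matrices satisfy the new condition with about half the measurements that $\delta_{2k}<1$ requires.

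**Keywords:** Block-sparse recovery, Compressed sensing, $l_2/l_q$ minimization, Non-uniform recovery, Determinantal sampling

## 1 Introduction

Compressed sensing reconstructs sparse signals from few linear measurements, and its best-known guarantees rest on the restricted isometry property (RIP) [1]. When the non-zero entries come in blocks, one uses the block-RIP of Eldar and Mishali [2], who proved that mixed $l_2/l_1$ minimization succeeds if $\delta_{2k}<\sqrt2-1$. Wang, Wang and Xu [3] studied the non-convex $l_2/l_q$ method. Their main theorems give exact, stable and robust recovery when $\delta_{2k}<1/2$ and $q$ is below some $q_0(\delta_{2k})$.

The constants in such conditions are now well understood. For $q=1$, the sharp bound is $\delta_{2k}<1/\sqrt2$, by Cai and Zhang [4] and, for blocks, Li and Chen [5]. For ordinary sparsity, Sun [6] showed that any $\delta_{2k}<1$ suffices when $q$ is at most a constant multiple of $1-\delta_{2k}$. Zhang and Li [7] found the sharp bound for each $q$, matching the counterexamples of Davies and Gribonval [8]. Further block-RIP conditions for $q<1$ appear in [9]. These results cover all sparse signals at once. They therefore say nothing once two sparse vectors have equal measurements, even if neither is the signal of interest.

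Two other lines of work treat an individual signal. The $l_0$ and $l_q$ problems for a given linear system are equivalent for small $q$ [10–12], but these results concern exact data and their exponents depend on the particular system. Keriven and Gribonval [13] introduced a non-uniform lower RIP, in which one of the two compared vectors is fixed. They derived stability from it for the ideal decoder that searches the whole model set.

We show that this lower bound, imposed at the signal alone, already gives the conclusions of [3] for the $l_2/l_q$ method, with a dimension-free $q_0$. We also find the optimal $q_0$, asymptotically for blocks of size at least two and up to a constant factor for scalar blocks. The improvement is in the hypothesis: we do not enlarge the sharp range of $q$ in [7] when the full RIP holds.

The proof represents a vector as the mean of random sparse vectors. This idea goes back to Maurey. It underlies [4,7], and it was combined with bounds on the column norms in [14,15]. We use the determinantal sampling designs of [16,17]. The new steps are a variance estimate adapted to the $l_q$ penalty and its simultaneous use along a whole line of vectors parallel to the signal.

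Sections 2, 3 and 4 describe the setting. Section 5 proves the recovery theorems, Section 6 proves optimality, and Section 7 treats Gaussian matrices. Section 8 concludes.

## 2 Block-sparsity

Split $x\in\mathbb R^N$ into $m$ disjoint blocks $x_i\in\mathbb R^{d_i}$, and write $|x_i|$ for the Euclidean norm of a block. For $0<q<1$, put
$$\|x\|_{2,q}^q=\sum_{i=1}^m|x_i|^q .$$
This function is subadditive. Fix $1\le k<m$, and let $\Sigma_k$ be the set of vectors with at most $k$ non-zero blocks. The vector $x_T$ agrees with $x$ on the blocks in $T$ and vanishes elsewhere. We write $t_+=\max(t,0)$.

The matrix $\Phi\in\mathbb R^{M\times N}$ splits into column blocks $\Phi[1],\dots,\Phi[m]$, and we set
$$\beta=\max_i\|\Phi[i]\|_{2\to2}.$$

## 3 Block-RIP and the anchored lower bound

**Definition 1** ([2]). The block-RIP constant $\delta_{2k}$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$ for all $v\in\Sigma_{2k}$.

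We replace this property by a deterministic form of the non-uniform lower RIP of [13].

**Definition 2.** The matrix $\Phi$ has the *anchored lower bound* at $u\in\Sigma_k$ with constant $\alpha>0$ if
$$\|\Phi(v-u)\|_2\ge\alpha\|v-u\|_2\quad\text{for all }v\in\Sigma_k.\tag{1}$$
We then put $\rho=\alpha/\beta$.

Condition (1) says exactly that the measurements determine $u$, with Lipschitz stability, among block $k$-sparse vectors. By homogeneity, and by continuity at $c=0$, it implies
$$\|\Phi(v-cu)\|_2\ge\alpha\|v-cu\|_2\quad\text{for all }v\in\Sigma_k,\ c\in\mathbb R.\tag{2}$$
In particular $\rho\le1$.

If $\delta_{2k}<1$, then (1) holds at every $u$ with $\alpha^2=1-\delta_{2k}$, and $\beta^2\le1+\delta_{2k}$. A bound at one anchor is strictly weaker. For example, take $k=1$, scalar blocks, $\Phi=[e_1,e_2,e_2]$ and $u=(1,0,0)$. Then $\alpha=\beta=1$, although $\delta_2=1$.

## 4 Non-convex recovery method

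Given $y$ with $\|y-\Phi x\|_2\le\epsilon$, we consider the program studied in [3]:
$$\min_w\ \|w\|_{2,q}^q\quad\text{s.t.}\quad\|y-\Phi w\|_2\le\epsilon.\tag{3}$$
It does not require knowledge of $k$. Below, $x^*$ is any global minimizer, and $T$ indexes $k$ blocks of $x$ with the largest norms.

## 5 Sufficient block-sparse recovery conditions

Let $C$ be the absolute constant in Lemma 3 below. For $0<q_0\le1/8$, define
$$\omega(q_0)=\min\Big\{3,\ \tfrac13+Cq_0^{1/6}\Big\}\,q_0^{2/3}.$$
When all $d_i=1$, Theorems 1 and 2 also hold with $\omega(q_0)=Cq_0^{6/7}$.

**Theorem 1 (Noiseless recovery).** *Let $y=\Phi x$ and $\epsilon=0$. Suppose that (1) holds at $u=x_T$, and let $q_0\in(0,1/8]$ satisfy $\omega(q_0)<\rho^2$. The choice $q_0=\rho^3/8$ is always allowed. Then, for every $0<q\le q_0$,*
$$\begin{aligned}\|x-x^*\|_{2,q}&\le(2+4/q_0^2)^{1/q}\,\|x-x_T\|_{2,q},\\ \|x-x^*\|_2&\le(2/q_0^2)^{1/q}\,k^{1/2-1/q}\,\|x-x_T\|_{2,q}.\end{aligned}\tag{4}$$
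*In particular, $x^*=x$ if $x\in\Sigma_k$.*

**Remark 1.** When $\delta_{2k}<1$, the hypothesis holds for every $x$ with $\rho^2\ge(1-\delta_{2k})/(1+\delta_{2k})$. Thus Theorem 1 implies Theorem 1 of [3]. It also applies when $\delta_{2k}\ge1$, and when the null space of $\Phi$ contains non-zero block $2k$-sparse vectors.

The proof needs three lemmas. The first combines the Schur–Horn theorem [18] with the determinantal measure of a projection [16], [17, Section 2].

**Lemma 1** ([16–18]). *Let $p\in[0,1]^m$ satisfy $\sum_ip_i=k$. There are a real orthogonal projection matrix $K$ with $K_{ii}=p_i$ and a random vector $\xi\in\{0,1\}^m$ with exactly $k$ ones such that*
$$\mathbb E\xi_i=p_i,\qquad\operatorname{Cov}(\xi_i,\xi_j)=K_{ij}(I-K)_{ij}.$$

**Lemma 2.** *For this $\xi$, any $0<q<1$ and any $\phi_1,\dots,\phi_m\in\mathbb R^M$,*
$$\mathbb E\Big\|\sum_i(\xi_i-p_i)\phi_i\Big\|_2^2\le\frac{1+q}{1-q}\sum_i(p_i^q-p_i)\|\phi_i\|_2^2 .$$

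*Proof.* Put $\nu_i=p_i+q(1-p_i)\in(0,1]$. The weighted AM–GM inequality gives $p_i^{1-q}\le\nu_i$, so $p_i^q\ge p_i/\nu_i$. Hence
$$p_i^q-p_i\ge(1-q)\frac{p_i(1-p_i)}{\nu_i}\ge(1-q)p_i(1-p_i).\tag{5}$$

By summing over coordinates, it suffices to treat scalars $\phi_i$. With $D=\operatorname{diag}(\phi_i)$, the variance is $\operatorname{tr}(DKD(I-K))=\|KD(I-K)\|_F^2$. Write $D=D_1+D_2$, where the diagonal entries are $q(1-p_i)\phi_i/\nu_i$ and $p_i\phi_i/\nu_i$, respectively. Then
$$\begin{aligned}\|KD(I-K)\|_F^2&\le\big(\|KD_1\|_F+\|D_2(I-K)\|_F\big)^2\\&\le(1+q)\big(q^{-1}\|KD_1\|_F^2+\|D_2(I-K)\|_F^2\big)\\&=(1+q)\sum_i\frac{p_i(1-p_i)}{\nu_i}\phi_i^2 .\end{aligned}$$
Now apply (5). ∎

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $0<s\le1/2$ and $0<q\le s^3$. Suppose that (1) holds at $u\in\Sigma_k$ and that*
$$\|u+h\|_{2,q}^q\le\|u\|_{2,q}^q+s^6k^{1-q/2}\|h\|_2^q.\tag{6}$$
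*Then $\|\Phi h\|_2^2\ge(\alpha^2-\omega\beta^2)\|h\|_2^2$ for each of the following values:*

*(a) $\omega=3s^2$;*

*(b) $\omega=(\frac13+C\sqrt s)s^2$;*

*(c) $\omega=Cs^{18/7}$, provided that all $d_i=1$.*

*Proof.* Assume $h\ne0$. Rescale $\Phi$ so that $\beta=1$, and rescale $u$ and $h$ together so that $\|h\|_2^2=k$. The last term in (6) becomes $s^6k$. Let $T$ be a set of $k$ blocks supporting $u$, and put
$$\Delta=\frac{1-q}{1+q}\Big(\alpha^2-\frac{\|\Phi h\|_2^2}{k}\Big).$$
We must prove $\frac{1+q}{1-q}\Delta\le\omega$, so we may assume $\Delta>0$. Note that $\frac{1+q}{1-q}$ is at most $9/7$ and equals $1+O(s^3)$. All implied constants in this proof are absolute.

*Step 1: sampling along a line.* Fix $c\in\mathbb R$ and let $w=h+cu$. If $w\in\Sigma_k$, then (2) gives $\Delta\le0$. So $w$ has more than $k$ non-zero blocks, and there is $\tau_c>0$ for which the numbers
$$p_i(c)=\min\{1,\ |h_i+cu_i|/\tau_c\}$$
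sum to $k$. Put
$$E_c=\frac1k\sum_i\big(p_i(c)^q-p_i(c)\big).$$

Take $\xi$ from Lemma 1 and set $V_i=\xi_iw_i/p_i(c)$, with $V_i=0$ when $w_i=0$. Then $V\in\Sigma_k$ and $\mathbb E(V-cu)=h$. Whenever $0<p_i(c)<1$, the vector $\Phi[i]w_i/p_i(c)$ has norm at most $\tau_c$. By (2) and Lemma 2,
$$\alpha^2\,\mathbb E\|V-cu\|_2^2\le\|\Phi h\|_2^2+\frac{1+q}{1-q}\,k\tau_c^2E_c .$$

By Jensen's inequality, the expectation is at least $k$. For $c=0$ it is also at least $k\tau_0^2$, because each of the $k$ selected blocks has norm at least $\tau_0$. Therefore
$$\Delta\le\tau_c^2E_c\quad\text{for all }c,\qquad\Delta\le\min(1,\tau_0^2)E_0.\tag{7}$$

*Step 2: use of (6), and proof of (a).* Write $z=u+h$ and $\tau=\tau_1$. For $i\in T$, put
$$\mu_i=\max(|z_i|,\tau),\qquad g_i=(\tau/\mu_i)^{1-q}(|u_i|-\mu_i)_+ .$$
Also put
$$a=\frac1k\sum_{i\in T}g_i,\qquad G=\frac1k\|h_{T^c}\|_2^2,\qquad J=\frac1k\sum_{i\notin T}p_i(1)^q.$$
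Since $0\le g_i\le|h_i|$, we have $a\le1$. Clearly $G\le1$.

For $i\in T$, we have $\min(|z_i|,\tau)^q=|z_i|^q+\tau^q-\mu_i^q$. By concavity, $|u_i|^q-\mu_i^q\le q\tau^{q-1}g_i$. Hence (6) gives
$$k\tau^qE_1=\sum_i\min(|z_i|,\tau)^q-k\tau^q\le\|z\|_{2,q}^q-\sum_{i\in T}\mu_i^q\le kq\tau^{q-1}a+ks^6 .$$
Together with (7), this yields
$$E_1\le s^3a\tau^{-1}+s^6\tau^{-q},\qquad\Delta\le s^3a\tau+s^6\tau^{2-q}.\tag{8}$$
If $\tau\le1$, then $\Delta\le2s^3$ and all three claims follow. Assume from now on that $\tau>1$.

By (5), $p^q\le p^2+3(p^q-p)$ for $p\in[0,1]$. Thus
$$J\le G\tau^{-2}+3s^3\tau^{-1}+3s^6\tau^{-q}.\tag{9}$$
Outside $T$, the blocks of $h+cu$ do not depend on $c$. Since $|T|=k=\sum_ip_i(c)$, it follows that
$$\max\Big\{E_c,\ \frac1k\sum_{i\in T}(1-p_i(c))\Big\}\le\frac1k\sum_{i\notin T}p_i(c)^q\le\max(1,\tau/\tau_c)^qJ.\tag{10}$$
Combining the second inequality in (7) with (10) and (9), we get
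$$\Delta\le\tau^qJ\le\tau^{q-2}+3s^3\tau^{q-1}+3s^6.\tag{11}$$

If $\tau\le1/s$, then (8) gives $\Delta\le s^2+s^4$. If $\tau>1/s$, then (11) gives $\Delta\le s^{-q}(s^2+3s^4)+3s^6$, where $s^{-q}\le2^{1/8}<1.1$. In both cases $\Delta\le\frac73s^2$, which proves (a).

*Step 3: few blocks can be cancelled by one multiple of $u$.* For (b) and (c) we may assume that $s$ is small, since otherwise they follow from (a) by enlarging $C$. We may also assume $\Delta\ge s^{18/7}$.

Then (11) gives $\tau^{2-q}\le2/\Delta$. Hence $\tau^q=1+O(s)$ and $\tau=O(s^{-9/7})$. In particular $s^6\tau^2=O(s^{6/7})\Delta$.

Define $b>0$ by $b^{2-q}\tau^qJ=\Delta$. By (11), $b\le1$ and $b\ge b^{2-q}\ge\Delta/2$, so $b^{-q}=1+O(s)$. With (8) and (9), we obtain
$$\Delta\le(1+O(\sqrt s))\,s^3a\tau,\qquad\Delta=(1+O(s))\,b^2J,\qquad J\tau^2\le G+O(s).\tag{12}$$

Every $\tau_c$ is at least $b$. Indeed, if $\tau_c<b$, then (7) and (10) would give $\Delta\le\tau_c^{2-q}\tau^qJ<\Delta$. Applying (10) again, we conclude that
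$$\sum_{i\in T}\Big(1-\frac{|h_i+cu_i|}{b}\Big)_+\le2kJ\quad\text{for every }c\in\mathbb R.\tag{13}$$

*Step 4: proof of (b).* We may assume $\Delta\ge s^2/3$. Then (12) gives $\tau\ge1/(4s)$ and $J=O(s^2)$. Let $L=s^{-1/2}$ and
$$A=\{i\in T:\ g_i>0,\ |h_i|\le L,\ |z_i|\le L\tau\}.$$
For $i\in T\setminus A$, we have $g_i\le|h_i|^2/L+L^{q-1}|h_i|$. These indices contribute $O(\sqrt s)$ to $a$. By the Cauchy–Schwarz inequality,
$$a^2\le\frac1k\sum_{i\in A}g_i^2+O(\sqrt s).\tag{14}$$

For $i\in A$, we have $\tau<|u_i|\le2L\tau$. The number $r_i=-\langle h_i,u_i\rangle/|u_i|$ satisfies
$$0<g_i\le|u_i|-|z_i|\le r_i\le L.$$
Hence the grid $\Gamma=\{l/(L^2\tau):l=0,1,\dots,\lfloor L^3\rfloor\}$ contains a point $c_i$ within $1/(L^2\tau)$ of $r_i/|u_i|$. For this point,
$$|h_i+c_iu_i|^2=|h_i|^2-r_i^2+(c_i|u_i|-r_i)^2\le|h_i|^2-g_i^2+4s .$$
For $i\in T\setminus A$, take $c_i=0\in\Gamma$.

Since $b\le1$, every $t\ge0$ satisfies $b^2\le t^2+2(1-t/b)_+$. Apply this with $t=|h_i+c_iu_i|$, average over $T$, and use (13) once for each grid point. This gives
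$$b^2\le1-G-\frac1k\sum_{i\in A}g_i^2+4s+4J|\Gamma|.$$
Here $J|\Gamma|=O(\sqrt s)$, so (14) yields $a^2+b^2+G\le1+O(\sqrt s)$.

Now multiply the square of the first relation in (12) by the second, and use the third. The AM–GM inequality gives
$$\Delta^3\le s^6\big(a^2b^2G+O(\sqrt s)\big)\le s^6\Big(\frac1{27}+O(\sqrt s)\Big).$$
This proves (b).

*Step 5: proof of (c).* Return to the assumptions of Step 3, now with scalar blocks. Put $R=(b\tau^2)^{1/3}$, so that $b\le R\le\tau$. Indices with $|h_i|>R$ contribute at most $1/R$ to $a$. Every other index with $g_i>0$ lies in one of the sets
$$A_l=\{i\in T:\ |h_i|\le R,\ 2^l\tau<|u_i|\le2^{l+1}\tau\},\qquad l=0,1,2,\dots$$
On $A_l$ we have $|u_i|\le|z_i|+R\le2\mu_i$, and hence $g_i\le2^{1-l/2}R$.

For $i\in A_l$, the ratio $-h_i/u_i$ lies in $[-R/(2^l\tau),R/(2^l\tau)]$. Cover this interval by a grid of mesh $b/(2^{l+2}\tau)$, which has $O(R/b)$ points. Each $i\in A_l$ satisfies $|h_i+cu_i|\le b/2$ at some grid point $c$. By (13), one point serves at most $4kJ$ indices. Thus $|A_l|=O(kJR/b)$.

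Summing over $l$ and using $J=O(\tau^{-2})$, we get
$$a=O(1/R+JR^2/b)=O(1/R).$$
By (12), $\Delta^3=O(s^9\tau/b)$ and $\Delta=O(b^2/\tau^2)$. Hence $\Delta^{7/2}=O(s^9)$, which proves (c). ∎

**Proof of Theorem 1.** Put $h=x^*-x$, $u=x_T$, $\sigma=\|x_{T^c}\|_{2,q}$ and $s=q_0^{1/3}$. Since $u+h=x^*-x_{T^c}$ and $x$ is feasible for (3),
$$\|u+h\|_{2,q}^q\le\|x^*\|_{2,q}^q+\sigma^q\le\|u\|_{2,q}^q+2\sigma^q.\tag{15}$$
Suppose that the second bound in (4) fails. Then $h\neq0$ and $2\sigma^q<s^6k^{1-q/2}\|h\|_2^q$, so (6) holds. Lemma 3 gives
$$\|\Phi h\|_2^2\ge\big(\alpha^2-\omega(q_0)\beta^2\big)\|h\|_2^2>0.\tag{16}$$
This contradicts $\Phi h=0$, so the second bound holds.

Next, (15) and subadditivity give $\|h_{T^c}\|_{2,q}^q\le\|h_T\|_{2,q}^q+2\sigma^q$. By Hölder's inequality and the bound just proved,
$$\|h\|_{2,q}^q\le2k^{1-q/2}\|h\|_2^q+2\sigma^q\le(4/q_0^2+2)\sigma^q .$$
Finally, $\omega(\rho^3/8)\le3\rho^2/4$, so $q_0=\rho^3/8$ is allowed. ∎

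The same hypothesis handles noise.

**Theorem 2 (Noisy recovery).** *Let $\|y-\Phi x\|_2\le\epsilon$. Suppose that (1) holds at $x_T$, and let $q_0\in(0,1/8]$ satisfy $\omega(q_0)<\rho^2$. Then, for every $0<q\le q_0$,*
$$\|x-x^*\|_2\le\max\left\{\Big(\frac2{q_0^2}\Big)^{1/q}\frac{\|x-x_T\|_{2,q}}{k^{1/q-1/2}},\ \frac{2\epsilon}{\sqrt{\alpha^2-\omega(q_0)\beta^2}}\right\}.\tag{17}$$
*For $q_0=\rho^3/8$, the second term is at most $4\epsilon/\alpha$.*

**Remark 2.** This implies Theorem 2 of [3]. As $q_0\to0$, the noise term tends to $2\epsilon/\alpha$. For $x\in\Sigma_k$, that is the bound which (1) gives for exhaustive search over feasible block $k$-sparse vectors.

**Proof of Theorem 2.** Inequality (15) still holds. If $\|h\|_2$ exceeds the first term in (17), then (16) follows as before. Since $x$ and $x^*$ are both feasible, $\|\Phi h\|_2\le2\epsilon$. Hence $\|h\|_2$ is at most the second term. ∎

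## 6 The optimal range of exponents

Fix a common block size $d$. Let $q_d^*(\rho)$ be the supremum of the numbers $q_0<1$ with the following property. For all $0<q\le q_0$ and all $k,m,\Phi$, every $u\in\Sigma_k$ at which (1) holds with $\alpha/\beta\ge\rho$ is the unique solution of (3) for $y=\Phi u$ and $\epsilon=0$.

**Theorem 3 (Optimal exponents).** *As $\rho\to0$,*
$$q_d^*(\rho)=(3\sqrt3+o(1))\,\rho^3\quad(d\ge2),\qquad q_1^*(\rho)=\Theta(\rho^{7/3}).$$

**Remark 3.** Under the full RIP, the optimal exponent has order $1-\delta_{2k}$ [6–8], which corresponds to $\rho^2$. The anchored problem thus obeys a different law, and this law distinguishes vector blocks from scalars. Our counterexamples have orthonormal rows and a one-dimensional kernel, a form also used in [8]. Replacing $\beta$ by the norm of the whole matrix would therefore not change Theorem 3.

**Proof of Theorem 3.** The lower bounds follow from Theorem 1 by solving $\omega(q_0)<\rho^2$.

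For the upper bounds, we construct for every small $q$ vectors $u\in\Sigma_k$ and $h$ with $\|u+h\|_{2,q}<\|u\|_{2,q}$. Let the rows of $\Phi$ be an orthonormal basis of $h^\perp$. Then $u$ is not a minimizer, and $\beta\le1$.

For $w\ne0$, both $\|\Phi w\|_2/\|w\|_2$ and $\min_c\|h-cw\|_2/\|h\|_2$ equal the sine of the angle between $w$ and $h$. Taking $w=v-u$ shows that (1) holds with
$$\alpha^2=\inf_{c\in\mathbb R}\frac{\operatorname{dist}(h+cu,\Sigma_k)^2}{\|h\|_2^2}.\tag{18}$$

We use three classes $S_1,S_2,S_3$, containing $k-j$, $j$ and $j+n$ blocks. The squared distance in (18) is the sum of the $j+n$ smallest squared block norms. At least $n$ of these blocks lie in $S_1\cup S_3$.

*Case $d\ge2$.* Let $s=q^{1/3}$, $k\ge s^{-5}$, $j=\lfloor s^2k\rfloor$ and $n=\lfloor(1-\sqrt s)s^4k\rfloor$. With orthonormal $e_1,e_2\in\mathbb R^d$, set
$$(u_i,h_i)=\begin{cases}(e_1,\ s(e_2-e_1)),&i\in S_1,\\(\sqrt s\,e_1,\ -\sqrt s\,e_1),&i\in S_2,\\(0,\ e_1),&i\in S_3.\end{cases}$$
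We have $(1-2s+2s^2)^{q/2}\le1-qs(1-s)$ and $1-s^{q/2}\le\frac q2\ln\frac1s$. Hence, for small $s$,
$$\|u+h\|_{2,q}^q-\|u\|_{2,q}^q\le s^4k\Big[-(1-s^2)(1-s)+\frac s2\ln\frac1s+1-\sqrt s\Big]<0 .$$
Also $\|h\|_2^2=(3+o(1))s^2k$.

The squared block norms of $h+cu$ in the three classes are $(c-s)^2+s^2$, $s(1-c)^2$ and $1$. If $|1-c|\ge\sqrt s$, all of them are at least $s^2$, so the squared distance is at least $js^2$. Otherwise, the blocks in $S_1\cup S_3$ have norm at least $1-2\sqrt s$, so the squared distance is at least $n(1-2\sqrt s)^2$.

Both lower bounds equal $(1-o(1))s^4k$. By (18),
$$\alpha^2\ge\Big(\frac13-o(1)\Big)q^{2/3}.$$
For fixed $\eta>0$ and small $\rho$, the choice $q=(1+\eta)3\sqrt3\,\rho^3$ therefore gives a counterexample with $\alpha/\beta\ge\rho$.

*Case $d=1$.* Let $t=q^{1/7}$, $k\ge t^{-9}$, $j=\lfloor t^2k\rfloor$ and $n=\lfloor t^8k/4\rfloor$. Take $S_1=\{1,\dots,k-j\}$. Let $(u_i,h_i)$ equal $(1,-ti/k)$ on $S_1$, $(1,-1)$ on $S_2$, and $(0,1)$ on $S_3$. For small $t$, we have $\|h\|_2^2\le4t^2k$ and
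$$\|u+h\|_{2,q}^q-\|u\|_{2,q}^q\le n-\frac{qt}k\sum_{i=1}^{k-j}i=-\Big(\frac14+o(1)\Big)t^8k<0 .$$

If $|c|>1/2$, the entries of $h+cu$ in $S_1\cup S_3$ have modulus at least $1/4$. The squared distance is then at least $n/16$.

If $|c|\le1/2$, the entries in $S_2\cup S_3$ have modulus at least $1/2$. Those in $S_1$ are spaced $t/k$ apart, so at most $t^2k/4+1\le j/2$ of them have modulus below $t^3/8$. The squared distance is then at least $jt^6/128$.

By (18), $\alpha^2\ge c_0t^6=c_0q^{6/7}$ for an absolute constant $c_0>0$. Hence $q_1^*(\rho)=O(\rho^{7/3})$. ∎

## 7 Gaussian measurements

**Corollary 1.** *Let all blocks have size at most $d$. Fix $x\in\mathbb R^N$ and $\gamma,\eta\in(0,1)$. Let $\Phi$ have independent $N(0,1/M)$ entries, where*
$$(1-\gamma)\sqrt M\ge\sqrt{kd+1}+\sqrt{2k\ln(em/k)+2\ln(2/\eta)}.$$
*With probability at least $1-\eta$, Theorems 1 and 2 apply to $x$ with $q_0=\gamma^3/64$, and the noise term in (17) is at most $4\epsilon/\gamma$.*

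*Proof.* Let $t$ be the last square root in the hypothesis. For a standard Gaussian $M\times r$ matrix with $r\le M$, each of the events $s_{\min}<\sqrt M-\sqrt r-t$ and $s_{\max}>\sqrt M+\sqrt r+t$ has probability at most $e^{-t^2/2}$ [19].

The vectors $v-x_T$ with $v\in\Sigma_k$ lie in $\binom mk$ subspaces of dimension at most $kd+1$. Apply the first estimate to these subspaces and the second to the $m$ column blocks. Since $\binom mk+m\le2(em/k)^k$, a union bound shows that (1) holds with $\alpha=\gamma$, and that $\beta\le2$, with probability at least $1-\eta$. Then $\omega(q_0)\beta^2\le3\gamma^2/4$. ∎

Suppose that all $d_i=d$, that $m\ge2k$, and that $d/\ln(em/k)\to\infty$. For any fixed $\lambda>1$, Corollary 1 gives stable and robust recovery of a fixed signal from $\lceil\lambda kd\rceil$ measurements, with probability tending to one. The range of $q$ depends only on $\lambda$. In contrast, every matrix with $\delta_{2k}<1$ has at least $2kd$ rows.

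## 8 Conclusion

For small $q$, the block-RIP in the recovery theorems of [3] can be replaced by a lower bound at the signal alone. The guaranteed range of exponents depends only on $\rho=\alpha/\beta$. As $\rho\to0$, the best such range ends at $(3\sqrt3+o(1))\rho^3$ for blocks of size at least two, and at order $\rho^{7/3}$ for scalar blocks.

As in [3], the theorems concern global minimizers and do not show that an iterative method finds them. We have not determined the leading constant for scalar blocks, or the exact value of $q_d^*(\rho)$ at fixed $\rho$.
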